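# MINIMAX AND OTHER NONLINEAR SINGLE-FACILITY LOCATION PROBLEMS ON PLANAR NETWORKS

Claude

*Autonomous unpublished manuscript*

We show that an absolute center of an undirected planar network with $n$ nodes can be found in expected time $n^{3/2}$, up to logarithmic factors. The earlier bounds known to us are at least quadratic. The new bound also applies to minimum-diameter spanning trees, and to finding a point that meets given upper bounds on its distances to the nodes, which is the test needed to solve nonlinear minimax problems by bisection. We then reduce the orthogonal vectors problem to the node-weighted cent-dian problem on planar networks. We do the same for the weighted sum of any fixed convex, nondecreasing, nonaffine and efficiently computable function of distance. Unless the orthogonal vectors conjecture fails, none of the latter problems, which include the center of gravity, can be solved to high accuracy in time $O(n^{2-\epsilon})$.

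A facility that may stand anywhere on a network has a continuum of possible locations. Hooker (1986) dealt with this continuum, for every convex function of distances, by cutting the arcs into "treelike segments" on which all distances to nodes are linear. In his experiments with center-of-gravity and cent-dian costs, most segments of highway, rail and waterway networks could be discarded without being examined. His example in which nothing is discarded is a complete graph.

Transport networks are planar or nearly so, but a planar network can still have on the order of $n^2$ treelike segments. For which costs does planarity guarantee that nearly all of this work can be avoided?

Our aim is to answer this question for the principal nonlinear costs in Hooker's catalogue: minimax costs, cent-dian costs, and sums of a convex function of distance. For minimax costs there is such a guarantee. Their local minima lie along $O(n)$ curves that cut across the arcs, and the best point on a whole curve is given by one shortest-path computation. For the other costs, a comparable guarantee would refute a standard conjecture of complexity theory.

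Section 1 states the results and reviews earlier work. Section 2 introduces the curves, which we call ridges, and Section 3 shows how to work with a ridge without tracing it. Section 4 presents the center algorithm, and Section 5 applies it to nonlinear minimax costs and side constraints. Sections 6 and 7 give the reductions for the remaining costs. Section 8 shows that the center problem also becomes hard when planarity is dropped.

## 1. The Problem and Earlier Work

Let $G$ be a connected undirected network without loops or parallel arcs. It has node set $V$, with $|V|=n\ge4$, and $m$ arcs of positive length $\ell(u,v)$. The facility $x$ may be any point of any arc, and $d$ denotes shortest-path distance. We wish to minimize one of

$$z(x)=\max_{a\in V}\{d(x,a)+h_a\},\tag{1}$$

$$z(x)=\sum_{v\in V}w_v\,\varphi(d(x,v)),\tag{2}$$

$$z(x)=\gamma\max_{v\in V}d(x,v)+(1-\gamma)\sum_{v\in V}w_v\,d(x,v).\tag{3}$$

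The addends $h_a$ are real and the weights $w_v$ nonnegative. Problem (1) with zero addends is the *absolute center* problem. Problem (2) with $\varphi(t)=t^p$ is the $L_p$ problem, and $p=2$ gives the *center of gravity*. Problem (3) is the *cent-dian* problem of Halpern (1978).

We count arithmetic operations and comparisons at unit cost, and $\tilde O$ suppresses logarithmic factors.

**Theorem 1.** *On a planar network, a randomized algorithm finds an exact minimizer of* (1) *in expected time $\tilde O(n^{3/2})$.*

Call $\varphi:[0,\infty)\to R$ *admissible* if it is convex, nondecreasing and not affine, and can be evaluated at a rational point to within $2^{-s}$ in time polynomial in $s$ and the length of the argument. An example is $t^p$ for rational $p>1$.

**Theorem 2.** *Fix either cost* (2) *with an admissible $\varphi$, or cost* (3) *with a rational $\gamma\in(0,1)$. Let two lists of $N$ vectors in $\{0,1\}^k$ be given, with $2\le k\le N$, and let $I$ be the least inner product of a vector from the first list with one from the second. In time $\tilde O(Nk^{O(1)})$ one can construct a number $C$ and a planar network with $Nk^{O(1)}$ nodes whose optimal cost is within $1/4$ of $C+I$. The lengths and weights are rationals of $O(\log N)$ bits.*

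The *orthogonal vectors problem* asks whether $I=0$. The *orthogonal vectors conjecture*, in its moderate-dimension form, says that this cannot be decided in time $N^{2-\epsilon}k^{O(1)}$ for any $\epsilon>0$ (Gao et al. 2019). If it holds, Theorem 2 rules out an $O(n^{2-\epsilon})$ algorithm that finds the optimal cost with error less than $1/4$.

The conjecture was first motivated by the strong exponential time hypothesis (Williams 2005). That hypothesis is among several reported to have been refuted in 2026 (see arXiv:2612.27091), and we make no use of it. To our knowledge the conjecture as just stated remains open. Theorem 2 itself is unconditional.

Hakimi (1964) introduced the absolute center. Kariv and Hakimi (1979) computed it in time $O(mn+n^2\log n)$, and its weighted version in time $O(mn\log n)$, given the distance matrix. We know of no earlier $O(n^{2-\epsilon})$ algorithm for planar networks. The cent-dian can be found in time $\tilde O(mn)$ (Hansen, Labbé and Thisse 1991). So can the center of gravity, by updating a quadratic as one passes through Hooker's segments. The exponent 2 is therefore attained for both on planar networks.

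More is known when the facility must be at a node. Cabello (2019) used Voronoi diagrams to compute the largest distance and the sum of distances from every node of a planar graph in subquadratic time. Gawrychowski et al. (2021) improved his bound to $\tilde O(n^{5/3})$, and Zheng and Prigan (2026) reached $\tilde O(n^{3/2})$ for the largest distances. This work covers the unit-weight median, which lies at a node, but not the absolute center. Cabello et al. (2025) describe the difficulty of carrying these methods over to a source that moves along the arcs.

Several of our tools are borrowed. Aronov et al. (2003) located a minimax facility on a polyhedral surface by means of a farthest-site Voronoi diagram, and Lemma 2 parallels their result that its cells are connected. The sampling follows Clarkson and Shor (1989). Covering graphs were used to find shortest cycles in a given homology class by Erickson and Nayyeri (2011), and Lemma 6 resembles the separator search for a Sperner triangle of Friedl et al. (2009). The grid of Section 6, whose columns have graded lengths, is modeled on one of Abboud and Dahlgaard (2016). Abboud, Cohen-Addad and Klein (2020) gave quadratic hardness reductions for other planar problems.

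## 2. Ridges

Sections 2–4 concern problem (1). We begin with two normalizations.

First, add arcs until $G$ is a triangulation of the sphere, making each new arc longer than all original arcs together. Distances between nodes do not change. Neither does the optimal cost. A point at distance $t$ from $u$ along a new arc $(u,v)$ can be traded for the point at distance $\min\{t,d(u,v)\}$ from $u$ on a shortest path to $v$, which is at least as good.

Second, call a node $a$ a *site* when it acts as a demand point, and write $\delta_a(x)=d(x,a)+h_a$. Add a constant to all addends, and add $i\epsilon$ to the $i$th for an infinitesimal $\epsilon>0$. We may then assume that at each node $v$ the numbers $\delta_a(v)$ are positive and distinct. In the algorithm this amounts to breaking ties by index.

We now extend the values at the nodes to the whole sphere. If $x$ has barycentric coordinates $\lambda_1,\lambda_2,\lambda_3$ in a triangle with corners $v_1,v_2,v_3$, put

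$$D_a(x)=\min\{\delta_a(v_i)/\lambda_i:\lambda_i>0\}.$$

This function is continuous and agrees with $\delta_a$ at the nodes. At a general point of the sphere, "nearest" and "farthest" refer to $D$.

**Lemma 1.** *For each point $x$ of the sphere and each site $a$, there is a path from $x$ to node $a$ along which every inequality $D_y\ge D_a$ or $D_y>D_a$ that holds at $x$ continues to hold. If $x$ is a node, any shortest path in $G$ will do.*

**Proof.** Suppose corner $v_1$ attains the minimum defining $D_a(x)$, and move straight to $v_1$. Each ratio $\lambda_1/\lambda_i$ is nondecreasing. Thus $\lambda_1D_y$ is nondecreasing for every $y$, while $\lambda_1D_a$ stays equal to $\delta_a(v_1)$.

Next follow a shortest path to $a$. By the triangle inequality, $\delta_y-\delta_a$ does not decrease from one node to the next. An inequality between $D_y$ and $D_a$ that holds at both ends of an arc holds on the arc. ∎

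Given two or three sites, color each node with the nearest of them. By Lemma 1, every shortest path from a node to the site of its color has one color. Each nonempty color class is therefore connected and contains its site. An *$ab$-arc* is an arc $(u,v)$ with $u$ colored $a$ and $v$ colored $b$.

Let $m_i$ be the least of the two or three values $\delta(v_i)$. The nearest sites at a point of a triangle are exactly the colors of the corners that minimize $m_i/\lambda_i$. This has two consequences.

Take two sites, both of whose colors occur. The $ab$-arcs form a minimal cut, and hence a simple cycle in the dual graph. The *bisector* $\beta(a,b)=\{D_a=D_b\}$ is a simple closed curve that follows this cycle. Indeed, in a triangle with $v_1$ colored $a$ and $v_2,v_3$ colored $b$, it is given by

$$\lambda_1/\delta_a(v_1)=\max\{\lambda_2/\delta_b(v_2),\ \lambda_3/\delta_b(v_3)\},\tag{4}$$

and is parametrized by $\lambda_3/\lambda_2\in[0,\infty]$. If only one color occurs, the bisector is empty.

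Three sites $a,b,c$ are tied only in triangles with three colors, at the point where $\lambda$ is proportional to $(m_1,m_2,m_3)$. We call this point a *junction* and record it by its triangle and its sites. Nearby the three functions are the $m_i/\lambda_i$, so $D_c-D_a$ changes sign at the junction as one moves along $\beta(a,b)$. Four sites are never tied, since a triangle has only three corners.

For a set $S$ of sites, the *diagram* $\Gamma(S)$ is the set of points at which at least two sites of $S$ are farthest. Where exactly two are farthest, it coincides locally with their bisector. Where three are farthest, three branches meet, one on each bisector. Thus $\Gamma(S)$ consists of *ridges*, each of which is a closed piece of a bisector between two junctions, or an entire bisector.

**Lemma 2.** *The diagram $\Gamma(S)$ is connected and has at most $3|S|$ ridges.*

**Proof.** We regard the empty set as connected. Fix $a\in S$, and consider the closed sets $N_y=\{D_y\ge D_a\}$ for $y\in S-\{a\}$. Any set formed from them by unions and intersections is connected, since with each of its points it contains the path of Lemma 1 to $a$. The complement of $N_y$ is connected by Lemma 1 applied to $y$.

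Janiszewski's theorem (Kuratowski 1968) says that if two closed subsets of the sphere have connected complements and a connected intersection, then their union has a connected complement. By induction, the complement of $\bigcup_yN_y$ is connected. This complement is the open set on which $a$ alone is farthest.

It follows that $\Gamma(S)$ has at most $|S|$ faces, each with a connected complement. If $\Gamma(S)$ were disconnected, a closed curve inside some face would separate it, and the complement of that face would be disconnected. So a nonempty $\Gamma(S)$ is either one closed curve or a connected cubic plane graph, and Euler's formula gives the bound. ∎

If a site $a\in S$ is farthest at its own node, then $\delta_y(v)\le\delta_y(a)+d(a,v)<\delta_a(v)$ for every other $y\in S$ and every node $v$. In that case $\Gamma(S)$ is empty, and if $S=V$, node $a$ solves (1).

Define the *value* of an $ab$-arc $e=(u,v)$ to be

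$$\operatorname{val}(e)=\tfrac12[\delta_a(u)+\ell(u,v)+\delta_b(v)].$$

When a ridge crosses an arc, the value refers to the two sites of that ridge.

**Lemma 3.** *If $\Gamma(V)$ is nonempty, the minimum of* (1) *is the least value of an arc crossed by a ridge of $\Gamma(V)$. It is attained on that arc at distance $\operatorname{val}(e)-\delta_a(u)$ from $u$.*

**Proof.** The bisector crosses an $ab$-arc $(u,v)$ where $\lambda_u/\delta_a(u)=\lambda_v/\delta_b(v)$. At that point $D_y\le D_a$ if and only if

$$\delta_y(u)\le\delta_a(u)\quad\text{or}\quad\delta_y(v)\le\delta_b(v).\tag{5}$$

Thus a ridge on $\beta(a,b)$ crosses the arc exactly when (5) holds for all $y$.

Suppose it does, and write $\ell=\ell(u,v)$. The colors of $u$ and $v$ and the triangle inequality give $|\delta_a(u)-\delta_b(v)|\le\ell$, so $t=\operatorname{val}(e)-\delta_a(u)$ lies in $[0,\ell]$. By (5), the point at distance $t$ from $u$ has cost at most $\operatorname{val}(e)$.

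Conversely, let $x$ be optimal. It is not a node, because a node has a unique farthest site, different from itself, and a small move toward that site lowers the cost. So $x$ is interior to an arc $(u,v)$, at distance $t$ from $u$ along it. Since neither direction lowers the cost, there are sites $a,b$ with

$$z(x)=\delta_a(u)+t<\delta_a(v)+\ell-t,\qquad z(x)=\delta_b(v)+\ell-t<\delta_b(u)+t.$$

Hence $(u,v)$ is an $ab$-arc of value $z(x)$. The inequalities $\delta_y(x)\le z(x)$ give (5). ∎

The colors and conditions (5) are the same for all small $\epsilon$. Letting $\epsilon\to0$, we may compute the values in Lemma 3 from the unperturbed addends.

## 3. Three Operations on a Bisector

A ridge may cross on the order of $n$ arcs. We show how to minimize over a piece of a bisector, find junctions, and order junctions, each in time $\tilde O(\sqrt n)$. All three operations rest on the parity of a walk.

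Fix a rooted spanning tree of the dual graph. Given triangles $f$ and $g$, let $\chi(e)=1$ if the tree path from $f$ to $g$ crosses arc $e$, and $\chi(e)=0$ otherwise. The *parity* of a walk in $G$ is the sum of $\chi$ along it, modulo 2. Let $d^i(a,v)$ be the length of a shortest walk of parity $i$ from $a$ to $v$.

A closed walk on the sphere crosses a closed dual walk an even number of times. Therefore:

(P) *If $Y$ is any dual path from $f$ to $g$, two walks with the same ends have the same parity if and only if they cross $Y$ equally often, modulo 2.*

We need two published results.

The first is the decomposition of Klein, Mozes and Sommer (2013, Section 3). In time $\tilde O(n)$ one obtains a binary tree of connected subgraphs, called *regions*, of depth $O(\log n)$ and total size $\tilde O(n)$. Each region *owns* some triangles and contains their arcs. The root owns all triangles, the children of a region divide its triangles between them, and leaves have constant size. The other faces of a region are its *holes*. There are $O(1)$ holes, and $\tilde O(\sqrt n)$ *boundary nodes* lie on them. We call an arc a *frontier arc* of a region if the region owns exactly one of its two triangles. Such arcs join boundary nodes, so there are $\tilde O(\sqrt n)$ of them.

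The second is the shortest-path method of Fakcharoenphol and Rao (2006), as stated by Charalampopoulos, Mozes and Tebeka (2019, Section 2). A plane graph with $r$ nodes, of which $s$ are distinguished and lie on $O(1)$ faces, can be preprocessed in time $\tilde O(r+s^2)$. If preprocessed graphs are then glued at distinguished nodes, the distances from one distinguished node to all the others can be found in time nearly linear in the total number of distinguished nodes. A single arc counts as such a graph.

**Lemma 4.** *After $\tilde O(n^{3/2})$ preprocessing, the following takes time $\tilde O(\sqrt n)$. Given triangles $f,g$, nodes $a,v$ and a region $P_0$, compute $d^0$ and $d^1$ from $a$ to $v$ and to the ends of all frontier arcs of $P_0$.*

**Proof.** Form the graph $\hat G$ with nodes $(u,0),(u,1)$ for $u\in V$, in which each arc $e=(u,u')$ joins $(u,i)$ to $(u',i+\chi(e))$. We want distances from $(a,0)$ in $\hat G$.

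Mark the leaves that own $f$, $g$, a triangle at $a$ and a triangle at $v$. Mark also one leaf at or below $P_0$, and all ancestors of marked leaves. The marked leaves and the unmarked children of marked regions form a family of $O(\log n)$ regions that partition the triangles. Treat the marked leaves arc by arc.

Assign each arc to a member owning one of its triangles. A walk then passes between members only at nodes incident with triangles of both, and these are boundary nodes of both. The ends of frontier arcs of $P_0$ are nodes of this kind. It therefore suffices to have in preprocessed form the part $\hat P$ of $\hat G$ lying over each unmarked member $P$, with the copies of its boundary nodes distinguished.

Fix a rooted spanning tree of $P$, and let $\pi(u)$ be the parity of the tree path from the root to $u$. Renaming $(u,i)$ as $(u,i+\pi(u))$ replaces $\chi(e)$ by $\chi(e)+\pi(u)+\pi(u')$. This new label is zero on tree arcs. On another arc it is one exactly when the fundamental cycle of that arc separates $f$ from $g$. Since $P$ owns neither triangle, the labels depend only on which holes contain $f$ and $g$.

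Thus $\hat P$ has only $O(1)$ versions. If the two holes coincide, it consists of two copies of $P$. Otherwise it is the preimage of $P$ under the two-sheeted covering of the sphere branched at one point in each hole. The covering surface is again a sphere, as for the map $\zeta\mapsto\zeta^2$. So each version is planar, with its distinguished nodes on $O(1)$ faces. We preprocess all versions of all regions, in total time $\tilde O(n^{3/2})$.

It remains to compute $\pi(u)$ during a query. An arc of the tree of $P$ contributes when $u$ lies below it in that tree and exactly one of $f,g$ lies below it in the dual tree. Number both trees in preorder. Each arc that belongs to both then defines a rectangle, and $\pi(u)$ is the parity of the number of rectangles containing $(u,f)$ plus the number containing $(u,g)$. A range tree gives these counts in time $\tilde O(1)$ (Bentley 1980).

We identify the version by evaluating the new labels on $O(1)$ stored arcs that distinguish the versions from one another. The values of $\pi$ on the boundary tell us how to glue it in. ∎

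In particular, any one distance, and hence the color of any one node, can be found in time $\tilde O(\sqrt n)$.

For an $ab$-arc $e=(u,v)$, let $W(e)$ be a walk made of a shortest path from $a$ to $u$, the arc $e$, and a shortest path from $v$ to $b$. Its length is $2\operatorname{val}(e)-h_a-h_b$, and $e$ is its only arc with ends of different colors. This holds for every choice of shortest paths. The parity of one such walk can be read from $d^0$ and $d^1$.

**Lemma 5.** *Let $f\ne g$ be triangles on $\beta(a,b)$. Let $Y$ be either of the two dual paths from $f$ to $g$ along the bisector, and let $i$ be the parity of $W(e_0)$ for some arc $e_0$ of $Y$. An $ab$-arc $e$ belongs to $Y$ if and only if $W(e)$ has parity $i$. Moreover,*

$$\min_{e\in Y}\operatorname{val}(e)=\tfrac12[h_a+d^i(a,b)+h_b].\tag{6}$$

*The minimum over all $ab$-arcs is given by the same formula with $d$ in place of $d^i$.*

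**Proof.** The walk $W(e)$ crosses $Y$ once if $e\in Y$, and otherwise not at all. With (P), this proves the first statement and shows that the left side of (6) is at least the right.

Now take any walk of parity $i$ from $a$ to $b$. By (P) it crosses $Y$ an odd number of times, so it uses some $e=(u,v)\in Y$. According to the direction in which it uses $e$, its length plus $h_a+h_b$ is at least

$$\delta_a(u)+\ell(u,v)+\delta_b(v)\quad\text{or}\quad\delta_a(v)+\ell(u,v)+\delta_b(u).$$

The first quantity is $2\operatorname{val}(e)$, and the colors of $u$ and $v$ make the second no smaller. This proves (6). The last statement follows in the same way, since every walk from $a$ to $b$ uses an $ab$-arc. ∎

We will use the following kind of *bisection*. Store a tour of a spanning tree of $G$. Given two nodes, exactly one of which has some property, repeated halving of the part of the tour between them finds an arc with exactly one end having the property. It tests $O(\log n)$ nodes.

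**Lemma 6.** *Three sites have either no junction or two, and their junctions can be found in time $\tilde O(\sqrt n)$.*

**Proof.** Color the nodes by the sites $a,b,c$. If some site does not have its own color, that color is absent and there is no junction. Otherwise bisection finds an arc $e_0$ with exactly one end colored $a$. Name the sites so that it is an $ab$-arc. A second bisection finds an arc $e_1$ with exactly one end colored $c$.

Suppose there is a three-colored triangle. There cannot be three, for contracting the color classes and putting a node in each triangle would give a plane drawing of $K_{3,3}$. Any two classes are adjacent, so the arcs leaving any one class form a simple dual cycle. Along that cycle the neighboring color changes exactly at the three-colored triangles. Hence there are exactly two such triangles, and they are joined by three dual paths, made of the $ab$-, $bc$- and $ca$-arcs.

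Let $f$ be a triangle at $e_0$ and $g$ a triangle at $e_1$. Let $Y'$ be the possibly empty part of the $ab$-path that leads from $f$, away from $e_0$, to a three-colored triangle $f^*$. Continue from $f^*$ to $g$ along the path containing $e_1$. This gives a dual path from $f$ to $g$ that crosses only two-colored arcs, and whose $ab$-arcs are those of $Y'$. By (P), an $ab$-arc $e$ is in $Y'$ exactly when $W(e)$ and $W(e_0)$ differ in parity.

For any region, Lemma 4 therefore tells us which frontier arcs are in $Y'$. Their number is odd exactly when the region owns just one of $f$ and $f^*$. We can thus descend the tree of regions to the leaf owning $f^*$ and inspect its triangles. Starting from the other triangle at $e_0$ gives the other junction.

If there is no junction, the same procedure reaches some leaf and finds no three-colored triangle there. ∎

For a site $y\ne a,b$, let $J_y$ be the part of $\beta(a,b)$ on which $D_y\ge D_a$. It is empty, or the whole bisector, or a closed piece between the two junctions of $a,b,y$.

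**Lemma 7.** *In time $\tilde O(\sqrt n)$ one can determine $J_y$, or compare the positions of two junctions along $\beta(a,b)$.*

**Proof.** Consider a triangle colored by $a$ and $b$ as in (4); the other case is symmetric. At a junction with $y$, the third color takes over $v_3$ or $v_2$. The parameter $\lambda_3/\lambda_2$ is then, respectively,

$$\delta_y(v_3)/\delta_b(v_2)\quad\text{or}\quad\delta_b(v_3)/\delta_y(v_2).$$

The first lies below $\delta_b(v_3)/\delta_b(v_2)$ and the second above it. Junctions in one triangle can therefore be ordered by comparing sites at a common corner. The set $J_y$ extends from the junction toward smaller parameters in the first case and larger ones in the second. If Lemma 6 finds no junction, test (5) on one $ab$-arc, found by bisection.

To compare different triangles, orient the bisector and start it at a fixed triangle $f$. For two other triangles $g$ and $g'$, the triangle $g'$ comes first exactly when the arc by which the bisector leaves $g'$ lies on the forward path from $f$ to $g$. Lemmas 4 and 5 decide this. ∎

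## 4. The Center Algorithm

We build $\Gamma(V)$ through random samples of doubling size. For a piece $R$ of $\beta(a,b)$, let $K(R)$ be the set of all sites $y\in V$ with $D_y\ge D_a$ somewhere on $R$. It includes $a$ and $b$.

**Lemma 8.** *Suppose $\Gamma(S)$ is nonempty. For every point $x$ there is a ridge $R$ of $\Gamma(S)$ such that $K(R)$ contains all sites $y$ with $D_y(x)\ge\max_{c\in S}D_c(x)$.*

**Proof.** Let $c$ be a farthest site of $S$ at $x$, and follow the path of Lemma 1 to node $c$. Since $\Gamma(S)$ is nonempty, $c$ is not farthest at the end. At the last point where it is farthest it is tied with another site, so that point lies on a ridge $R$. All the inequalities $D_y\ge D_c$ still hold there. ∎

**Step 0.** Do the preprocessing of Lemma 4. Let $b_0$ be the farthest site from an arbitrary node. If $b_0$ is farthest at its own node, return that node. Otherwise use bisection, with one run of Dijkstra's algorithm per test, to find an arc $(u,v)$ such that $b_0$ is farthest at $u$ but not at $v$. Among the sites with $\delta_y(v)>\delta_{b_0}(v)$, let $a_0$ maximize $\delta_y(u)$. Let $x_0$ be the point where $\beta(a_0,b_0)$ crosses $(u,v)$.

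**Step 1.** Put $r=\lceil\log_2n\rceil$, and give each site an independent uniform label in $\{1,\ldots,2^r\}$. Let $S_0=\{a_0,b_0\}$. For $1\le i\le r$, let $S_i$ consist of $S_0$ and the sites with labels at most $2^i$. The diagram $\Gamma(S_0)$ has one ridge $R$, for which we use $V$ in place of $K(R)$. Set $i=0$.

**Step 2.** Start with empty lists $K(a,b)$. For each ridge $R$ of $\Gamma(S_i)$ and each pair $a,b\in K(R)\cap S_{i+1}$, add $K(R)$ to $K(a,b)$.

**Step 3.** For each pair whose list and bisector are nonempty, find $J_y$ for all $y\in K(a,b)-\{a,b\}$, and sort their endpoints along the bisector. On $\beta(a_0,b_0)$ include $x_0$, as the first point of the triangle entered there. Delete from the bisector the sets $J_y$ with $y\in S_{i+1}$, and call the closures of the remaining components *gaps*.

**Step 4.** Starting with the gap containing $x_0$, collect all gaps that can be reached through common end junctions. Take these as the ridges of $\Gamma(S_{i+1})$. For each such ridge $R$ on $\beta(a,b)$, form $K(R)$ from $a$, $b$ and the sites $y\in K(a,b)$ for which $J_y$ meets $R$. Increase $i$ by one, and return to Step 2 if $i<r$.

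**Step 5.** Use Lemma 5 to find the least value on each ridge of $\Gamma(S_r)=\Gamma(V)$. A ridge with both ends in one triangle crosses either no arc or every arc of its bisector. Trace the best ridge, using Dijkstra's algorithm from its two sites, and return the point given by Lemma 3.

**Proof of Theorem 1.** The arc found in Step 0 is an $a_0b_0$-arc satisfying (5) for every $y$. Hence $x_0$ lies on every $\Gamma(S_i)$.

Consider a ridge of $\Gamma(S_{i+1})$ on $\beta(a,b)$. Applying Lemma 8 with $S=S_i$ at each of its points shows that $K(a,b)$ contains $a$, $b$ and every $y$ for which $J_y$ meets the ridge. This includes the third sites of its end junctions. The ridge is therefore a gap, and Step 4 computes its set $K(R)$ correctly.

At a junction of the diagram, exactly one gap ends on each of the three bisectors, and these gaps are the three ridges. So Step 4 collects only ridges, and by Lemma 2 it collects them all. Lemma 3 now shows that the answer is optimal.

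To bound the time, put $p_i=2^{i-r}$. There are $O(n^4)$ possible ridges, each specified by two sites and at most two junctions, and each has a set $K(R)$ that does not depend on the labels. If $R$ is a ridge of $\Gamma(S_i)$, then $S_i$ contains no member of $K(R)$ other than the at most four sites that specify $R$. For $i\ge1$ this has probability at most $e^{-p_i(|K(R)|-4)}$.

Apply a union bound to these events. Then apply the Chernoff bound to the sample sizes and to every possible ridge with $|K(R)|=O(p_i^{-1}\log n)$. With probability $1-O(n^{-10})$ we obtain

$$|S_i|=O(np_i\log n),\qquad |K(R)|=O(p_i^{-1}\log n),\qquad |K(R)\cap S_{i+1}|=O(\log n)$$

for all $i<r$ and all ridges $R$ of $\Gamma(S_i)$. These bounds also hold for the list $V$ used when $i=0$. The final ridges have $|K(R)|\le4$.

By Lemma 2, Step 2 then makes $O(n\log^4n)$ list entries per round. Step 3 spends $\tilde O(\sqrt n)$ time on each. The ridges met by a set $J_y$ are consecutive on their bisector, so Step 4 takes time nearly linear in its input and output. Step 5 makes $O(n)$ uses of Lemma 4. The total is $\tilde O(n^{3/2})$. Since the time is never more than $\tilde O(n^5)$, the expected time is also $\tilde O(n^{3/2})$. ∎

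## 5. Nonlinear Minimax Costs and Side Constraints

**Corollary 1.** *On a planar network, one can in expected time $\tilde O(n^{3/2})$ find a spanning tree of minimum diameter. In the same time, given radii $r_v$, one can find a point with $d(x,v)\le r_v$ for all $v$ or determine that none exists.*

**Proof.** A shortest-path tree rooted at an absolute center has minimum diameter (Hassin and Tamir 1995). For the second statement, put $h_v=-r_v$ and check whether the minimum of (1) is at most zero. ∎

Now suppose we wish to minimize $\max_v\varphi_v(d(x,v))$ subject to $d(x,v)\le c_v$, where each $\varphi_v$ is continuous and nondecreasing. For a target cost $\rho$, let $r_v$ be the largest $t\in[0,c_v]$ with $\varphi_v(t)\le\rho$. If some node has no such $t$, the target is unattainable. Otherwise, once the radii are computed, Corollary 1 tests the target. Bisection on $\rho$ therefore costs $\tilde O(n^{3/2})$ expected time per bit of accuracy.

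For the weighted center, $\varphi_v(t)=w_vt$ and there are no side constraints. Suppose lengths and weights are positive integers at most $U$. The optimum occurs at a node or where an increasing weighted distance meets a decreasing one, so the optimal cost has denominator at most $2U$. It is determined exactly by $O(\log nU)$ bisection steps followed by continued-fraction rounding. The expected time is $\tilde O(n^{3/2}\log 2U)$.

## 6. A Planar Network that Computes Inner Products

We turn to Theorem 2. In this section and the next, $O^*$ suppresses factors polynomial in $k$.

Call the given vectors $a^1,\ldots,a^N$ and $b^1,\ldots,b^N$. Append to each $a^i$ its complement and to each $b^l$ a block of zeros, and let $k$ denote the new dimension. Inner products are unchanged, and every $a^i$ now has exactly $k/2$ ones. The arc on which the facility lies will select $a^i$, and its position on that arc will select $b^l$.

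Put $X=3kN$ and $L=(k+3)X$. The *core* network has $N$ rows joining two hubs $p$ and $p'$. Row $i$ is the path

$$p,\ u_{i1},\ldots,u_{ik},\ u'_{ik},\ldots,u'_{i1},\ p'.$$

Its *central arc* $(u_{ik},u'_{ik})$ has length $6X$, and its other arcs have length $X$. For each $j$, join $u_{1j},\ldots,u_{Nj}$ into a column, and likewise $u'_{1j},\ldots,u'_{Nj}$. Give $u_{ij}$ the *height* $2ji+a^i_j$ and $u'_{ij}$ the height $2ji-a^i_j$. The length of a column arc is the difference between the heights of its ends. In columns numbered $j$ it lies between $2j-1$ and $2j+1$, so every column is shorter than $X$.

The rows are shortest paths between the hubs and have length $2L$. For a point $x$ of the core, define $t(x)\in[-L,L]$ and $s(x)\ge0$ by

$$d(x,p)=L+s(x)+t(x),\qquad d(x,p')=L+s(x)-t(x).$$

On a central arc $s=0$, and $t$ is the signed distance from the midpoint. Everywhere else $|t|\ge3X$.

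Suppose $|t(x)|\le2X$, so that $x$ lies on the central arc of some row $i$. We claim that a shortest path from $x$ to any node $u_{i'j}$ follows row $i$ to column $j$ and then follows that column.

Leaving $x$ in the other direction costs at least $7X$ before the first half of the grid is reached. The stated route costs at most $5X$ to reach it and less than $X$ in the column. Within that half, a path needs $k-j$ row arcs, and one extra row arc costs more than a whole column. A path with no extra row arc stays in columns $j,\ldots,k$, among which column $j$ is cheapest between any two consecutive rows. This proves the claim, and the same holds for the primed nodes.

A *term* is a function on the core of the form

$$T(x)=d(x,q)+\alpha\quad\text{or}\quad T(x)=\min\{d(x,q)+\alpha,\ d(x,q')+\alpha'\},$$

where $q,q'$ are nodes. By the claim, for each $\tau\in[-L,L]$ there is a term $T_{j\tau}$ on the pair $(u_{1j},u'_{1j})$ such that

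$$T_{j\tau}(x)=2ji-|t+a^i_j-\tau|\tag{7}$$

when $x$ is on row $i$ and $t=t(x)$ satisfies $|t|\le2X$. On the same set, $d(x,u_{N1})+d(x,u'_{N1})$ is a constant minus $4i$.

Any concave piecewise linear function on $[-L,L]$ can be written as

$$\text{constant}-\sum_\tau c_\tau|t-\tau|,\qquad c_\tau\ge0,\tag{8}$$

where $\tau$ ranges over the breakpoints and $\pm L$. At a breakpoint, take $c_\tau$ to be half the drop in slope, and let one end term supply the remaining linear part. The sum of the $c_\tau$ is the largest absolute slope.

**Lemma 9.** *In time $O^*(N)$ one can construct a nonnegative combination $M$ of $O^*(N)$ terms, a constant $C_0$, and a piecewise linear function $\psi$ on $[-L,L]$ with integer breakpoints, such that*

$$Z(x)=M(x)-C_0+\psi(t(x))$$

*has minimum $I$ on the core. The minimum is attained at a point with $s=0$ and $t$ an integer. The coefficients of $M$ total $O^*(N)$, the slopes of $\psi$ are $O^*(N)$, and its changes of slope are $O^*(1)$.*

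**Proof.** We define functions on the integers and interpolate linearly. Let $Q(t)=t^2$. For $1\le j\le k$, let $H_j(2l+1)=b^l_j$ for $l=1,\ldots,N$, and let $H_j$ vanish at all other integers. Let $H_0$ vanish at $2,4,\ldots,2N$ and equal $k$ at all other integers.

The sum

$$H(i,t)=H_0(t)+\sum_{j=1}^kH_j(t+a^i_j)$$

equals $a^i\cdot b^l$ at $t=2l$, is at least $k$ at the other integers, and is linear in between. Its minimum is $I$.

For $j\ge1$ the function $H_j-Q$ is concave, since the second differences of $H_j$ are at most 2. Write it in the form (8), with coefficients $c_{j\tau}$, and put

$$M(x)=\sum_{j,\tau}c_{j\tau}T_{j\tau}(x)+\Big(\tfrac12\sum_{j,\tau}j\,c_{j\tau}\Big)\big[d(x,u_{N1})+d(x,u'_{N1})\big].$$

The second part cancels the multiples of $i$ in (7). Since $a^i$ has $k/2$ ones, there is a constant $C_0$ such that

$$M(x)=C_0+\sum_{j=1}^kH_j(t+a^i_j)-\frac k2\,[Q(t)+Q(t+1)]\qquad(|t|\le2X).$$

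Every term has Lipschitz constant 1. The coefficients of $M$ total $O^*(N)$, and the core has diameter $O^*(N)$. These bounds give an integer $C_1=O^*(1)$ with $M(x)-C_0+C_1X^2\ge k$ throughout the core. Define

$$\psi(t)=H_0(t)+\frac k2\,[Q(t)+Q(t+1)]+C_1Q(\max\{|t|-X,0\}).$$

If $|t(x)|>2X$, then $Z(x)\ge k\ge I$. Otherwise $Z(x)\ge H(i,t)$, with equality for $|t|\le X$. Since $2N\le X$, the lemma follows. ∎

We next turn terms into demand nodes. Put $\Lambda=3L$. This bounds the diameter of the core, as well as $|\alpha|$ and $|\alpha'|$ in every term that we use.

To *attach* a term with *offset* $A\ge5\Lambda$ and a given weight, add three nodes that share the weight equally. Join each of them to $q$ by an arc of length $A+\alpha$ and, if the term has a second node, to $q'$ by an arc of length $A+\alpha'$. Core nodes receive weight zero.

Distances within the core do not change, and the new nodes lie at distance $A+T(x)$ from any core point $x$. The only pairs $(q,q')$ that we use are $(p,p')$ and the $(u_{1j},u'_{1j})$. These are nested along the outer face, so the network remains planar.

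**Lemma 10.** *After any terms have been attached, costs* (2) *and* (3), *and the unweighted maximum distance, each have a minimizer in the core.*

**Proof.** Let $x$ lie on a new arc $(q,v)$, at distance $y\le A+\Lambda$ along it from the core node $q$. Compare $x$ with $q$. Node $v$ is at most $y$ nearer to $x$. A path from $x$ to another node either returns to $q$ or passes through $v$ and its second arc. Every node other than $v$ is therefore farther from $x$ by at least

$$\min\{y,\ A-2\Lambda\}\ge y/2.$$

In particular, neither the mean nor the maximum of the distances to $v$ and its two companions is smaller at $x$. At $q$ these three distances are equal. Convexity and monotonicity show that $q$ costs no more than $x$. ∎

## 7. Cent-Dian and Separable Costs

The function $M$ is a weighted sum of distances. It remains to produce $\psi$ from the nonlinear part of the cost.

**Proof of Theorem 2 for cost (3).** Choose a rational $\eta>0$, with $1/\eta=O^*(N^2)$, such that $\eta\psi$ and its slopes are at most 1 in absolute value. For each integer $\tau$ with $-L\le\tau<L$, the function

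$$T_\tau=s+\min\{t-\tau+\eta\psi(\tau),\ \ \tau+1-t+\eta\psi(\tau+1)\}$$

is a term on $(p,p')$. The minimum in braces is at least $\eta\psi(t)$ for $\tau\le t\le\tau+1$. It is at most $\eta\psi(t)$ for $t\le\tau$ and for $t\ge\tau+1$. Hence $\max_\tau T_\tau\ge\eta\psi(t)$, with equality when $s=0$ and $t$ is an integer.

Attach the $T_\tau$ with offset $10\Lambda$ and weight zero. Attach the terms of $M$ with offset $5\Lambda$ and with weights equal to $\eta\gamma/(1-\gamma)$ times their coefficients. From any core point, the farthest node belongs to some $T_\tau$.

The cost on the core is thus at least a known constant plus $\gamma\eta Z(x)$, with equality at the minimizer in Lemma 9. Multiply all lengths by $1/(\gamma\eta)$. By Lemma 10, the optimal cost is now exactly a known constant plus $I$. ∎

For cost (2) we need one place where $\varphi$ is nearly linear and another where it bends in a controlled way. We do not assume that $\varphi$ is smooth. For a small $\Delta>0$, put

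$$\sigma_i=\frac{\varphi((i+1)\Delta)-\varphi(i\Delta)}{\Delta},\qquad\mu_i=\sigma_i-\sigma_{i-1}\ge0.$$

**Lemma 11.** *For each admissible $\varphi$ there are constants $c,c'>0$ with the following property. If $1/\Delta$ is a sufficiently large power of two, one can find, in time polynomial in $\log(1/\Delta)$, indices $i_1,i_2\in[c/\Delta,c'/\Delta]$ such that*

$$\sigma_{i_1}\ge c,\qquad\mu_{i_1}\le c'\Delta,\qquad\mu_{i_2}\ge c\Delta,\qquad\mu_i\le3\mu_{i_2}\ \text{ for }|i-i_2|\le3.$$

**Proof.** Fix a compact interval of $(0,\infty)$ on which the slope of $\varphi$ is bounded away from zero, and another in whose interior the slope increases. Each contains $\Theta(1/\Delta)$ points $i\Delta$. The corresponding $\mu_i$ have a bounded sum, and on the second interval the sum is also bounded away from zero.

Sums of consecutive $\mu_i$ telescope, so their means are easy to compute. Repeatedly halve the first range, keeping the half with the smaller mean, to obtain $i_1$. Halve the second range, keeping the larger mean, to obtain an index with $\mu_i=\Omega(\Delta)$.

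From there, as long as some index within distance 3 has more than twice the current $\mu$, move to it. The $\mu_i$ are bounded near the interval, so this ends after $O(\log(1/\Delta))$ moves, at an index $i_2$.

Evaluating $\varphi$ to within $\Delta^3$ changes each quantity compared by $O(\Delta^2)$. The accumulated error is $o(\Delta)$, which is absorbed by the constants and by the factor 3. ∎

**Proof of Theorem 2 for cost (2).** We attach terms and then multiply all lengths by $\kappa=\Delta/(2\Lambda)$, where $\Delta$ is chosen at the end. There are three groups of terms.

First, give each term $T$ of $M$ the offset $2\Lambda i_1$, and a weight equal to its coefficient divided by $\kappa\sigma_{i_1}$. Its nodes lie at distance $i_1\Delta+\kappa T$, and $|\kappa T|\le\Delta$. By convexity,

$$\left|\frac{\varphi(i_1\Delta+\kappa T)-\varphi(i_1\Delta)}{\kappa\sigma_{i_1}}-T\right|\le\frac{\mu_{i_1}\Delta}{\kappa\sigma_{i_1}}=O(\Lambda\Delta).\tag{9}$$

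These nodes reproduce $M$, up to a constant and a small error.

Second, let $B=O^*(1)$ be a positive integer bounding the changes of slope of $\psi$, and put $\nu=1000B$. For each integer $l$ with $|l|\le4\Lambda\nu$, attach the two terms $s+t=d(x,p)-L$ and $s-t=d(x,p')-L$, with offset $2\Lambda i_2+l/\nu$ and a common weight $\omega$. Their cost is at least $\omega\Phi(t)$, with equality when $s=0$, where

$$\Phi(t)=\sum_{|l|\le4\Lambda\nu}\Big[\varphi\big(i_2\Delta+\kappa(l/\nu+t)\big)+\varphi\big(i_2\Delta+\kappa(l/\nu-t)\big)\Big].$$

Let $\hat\Phi$ interpolate $\Phi$ linearly at the multiples of $1/\nu$. At such a point of $[-L,L]$, each of the two sums contributes a change of slope that telescopes to $\kappa$ times the difference of two chord slopes of $\varphi$. One chord lies within $[(i_2+1)\Delta,(i_2+3)\Delta]$ and the other within $[(i_2-3)\Delta,(i_2-1)\Delta]$. The difference is at least $\mu_{i_2}$ and at most

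$$\sigma_{i_2+3}-\sigma_{i_2-4}\le19\mu_{i_2}.$$

Choose a rational $\omega$ with $B\le\omega\kappa\mu_{i_2}\le2B$. All changes of slope of $\omega\hat\Phi$ then lie in $[2B,76B]$. A convex function lies below its chord and above the extension of the neighboring chord, so

$$0\le\omega\hat\Phi-\omega\Phi\le76B/\nu<1/10\quad\text{on }[-L,L].\tag{10}$$

Third, the function $\psi-\omega\hat\Phi$ is concave, by the choice of $B$. It has $O^*(N)$ breakpoints. Since $\hat\Phi$ is even, its slopes are $O^*(N)$, with a bound independent of $\Delta$. Write it in the form (8). Each function $s-|t-\tau|$ is a term on $(p,p')$. Attach it with coefficient $c_\tau$, in the same way as the terms of $M$.

By (9) and (10), the total cost at a core point is at least a constant plus $Z(x)$, apart from an error of at most $1/10+O^*(N^2\Delta)$. When $s(x)=0$ it equals that constant plus $Z(x)$, within the same error. Choose $1/\Delta=O^*(N^2)$ large enough that the error is below $1/5$ and all offsets are at least $5\Lambda$. Lemmas 9 and 10 then give the required optimal cost.

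The network has $O^*(N)$ nodes. The values of $\Phi$ at all grid points follow from prefix sums of $O^*(N)$ values of $\varphi$. All the quantities involved, including $1/\kappa$ and $1/\mu_{i_2}$, are bounded by a polynomial in $N$. Working with $O(\log N)$ bits therefore yields nonnegative weights and a constant $C$ with a further error below $1/20$. ∎

## 8. Nonplanar Networks and Remaining Questions

A simpler form of the construction shows that planarity is needed in Theorem 1, if the orthogonal vectors conjecture holds.

**Theorem 3.** *The orthogonal vectors problem for $N$ vectors of dimension $k$ reduces in time $O(Nk)$ to the absolute center problem on a general network with $O(Nk)$ nodes and arcs.*

**Proof.** Put $X=2N+2$ and $a^i_0=0$. The core has central arcs $(u_i,u'_i)$ of length $2X$, and nodes $q_j,q'_j$ for $0\le j\le k$. Join $q_j$ to each $u_i$ by an arc of length $X+a^i_j$, and $q'_j$ to each $u'_i$ by an arc of length $X-a^i_j$. Define $s$ and $t$ as before, with hubs $q_0,q'_0$ and $L=2X$.

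With a large common offset $A$, attach the terms $s+t-2N-1$ and $s-t+1$, and the terms $s-|t-\tau|$ for odd $\tau\in[1,2N+1]$. These are all at most $-1$ exactly when $s=0$ and $t\in\{2,4,\ldots,2N\}$. Such a point lies on a central arc, say the $i$th, and there

$$d(x,q_j)=2X+t+a^i_j,\qquad d(x,q'_j)=2X-t-a^i_j.$$

Whenever $b^l_j=1$, attach also the term on $(q_j,q'_j)$ that equals $-|t+a^i_j-2l-1|$ at these points. At $t=2l$, all these further terms are at most $-1$ exactly when $a^i\cdot b^l=0$.

The proof of Lemma 10 applies to any core. Hence the optimal cost is at most $A-1$ if and only if there is an orthogonal pair. ∎

Several questions remain. Theorem 2 uses unequal node weights and requires inverse-polynomial relative accuracy, so it does not address equal weights or coarse approximation. Lemma 5 minimizes over all arcs crossed by a ridge, so our algorithm, unlike Hooker's, does not allow arbitrary arcs to be declared infeasible. Finally, we do not claim that the exponent $3/2$ is the best possible, and we have not tested the algorithm computationally.
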